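Claude

*Autonomous unpublished manuscript*

**UDC** 519.85

# The minimax error of convex minimization with a (δ, L)-model on Cartesian powers of a convex set in an arbitrary norm

**Abstract.** We study minimization of a convex function from $N$ of its $(\delta,L)$-models, with no limit on computation between requests. The feasible set is the $M$-th power, with the root-mean-square norm, of an arbitrary compact convex set $Q$ in a finite-dimensional normed space. As $M\to\infty$, the minimax error tends to an explicit functional of martingales in $Q$. The formula is exact if models may be requested anywhere or if the norm is Euclidean, and otherwise holds within a factor of 4. For constant $\delta$ and $L$, it follows that the fast or intermediate gradient method with a nearly best prox-function is optimal up to a factor $1+o(1)$, as first $M$ and then $N$ tend to infinity. On the $n$-simplex with the $\ell_1$ norm, for $\delta=0$ and $\ln N\ll\ln n\ll N$, the minimax error is $(4+o(1))L\ln n/N^2$. Bibl. 21.

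**Keywords:** model of a function, fast gradient method, lower complexity bounds, prox-function, martingale, inexact oracle.

## 1. Introduction

Many methods of convex optimization repeat one operation: they replace the objective near the current point by a simpler convex function and take a step using that function. Gasnikov and Tyurin [1], extending the inexact oracle of [2], called such a replacement a $(\delta,L)$-model. They showed that the fast gradient method works with any such model in any norm. For $\delta=0$ and exactly solved auxiliary problems, their bound is $8LR^2/(N+1)^2$, and the 8 becomes 4 when $L$ is known. For $\delta>0$, the intermediate methods of [3], [4] trade speed against accumulation of errors. In all these bounds, as in [5], $R^2$ is measured by a prox-function. The prox-function is chosen by the user and is not part of the problem. We ask what the best possible bound is when only the set, the norm, $\delta$ and $L$ are given.

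Lower bounds for smooth functions also apply to models. They are known for $\ell_p$ balls and related sets [6], [7], up to unspecified constants. For the $\ell_1$ ball, the bound of [7] has order $L/(N^2\ln N)$, against the upper bound $L\ln n/N^2$. The choice of a prox-function for a general set is studied in [8]. When the norm does not match the set, rates faster than $N^{-2}$ are possible [9], [10]. Bounds that match including the constant are known for several Euclidean classes [11]–[14]. We know of no such result for models in a general norm.

The connection between strongly convex functions and martingales goes back to Pisier [15]. It was used in [16] to show that mirror descent is nearly optimal in online learning. That lower bound does not transfer directly to our setting. An online adversary changes the function at every step, whereas all answers of an oracle must describe one function.

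We overcome this difficulty on Cartesian powers $Q^M$. Passing to a power does not change the bound of [1], so powers are a natural test of that bound. We obtain the following results.

- For every compact convex $Q$, every norm, every $N$ and all sequences $\delta_k,L_k$, we find the limit of the minimax error on $Q^M$, allowing randomized methods (Theorem 2). If requests must be feasible and the norm is not Euclidean, the error is determined within a factor of 4.
- For constant $\delta,L$ and $N\to\infty$, this factor disappears, and the answer is asymptotic to the guarantee of the fast or intermediate method with the best prox-function (Theorem 3). For $\delta=0$ its constant is 4 in every geometry.
- For smooth functions with a gradient oracle at feasible points, the error on large powers has the same order as for $(0,L)$-models (Theorem 4).
- On the simplex itself, the entropy bound $4L\ln n/N^2$ is asymptotically exact for $(0,L)$-models when $\ln N\ll\ln n\ll N$ (Theorem 5).

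The general statement needs powers, since on a fixed set with $\delta=0$ cutting-plane methods converge linearly. We count only requests for models. The cost and inexactness of auxiliary problems are not studied.

Section 2 gives a method that uses no prox-function. Section 3 proves the matching lower bound. Section 4 derives the corollaries. The Appendix identifies the best prox-function.

## 2. A method with a (δ, L)-model that uses no prox-function

Let $X$ be a finite-dimensional real space with norm $\|\cdot\|$ and dual norm $\|\cdot\|_*$. Let $Q\subset X$ be a compact convex set with more than one point. Consider the problem
$$F(x)\to\min_{x\in Q},$$
where $F$ is convex and continuous. Denote a minimizer by $x_*$ and the minimum by $F_*$.

**Definition 1.** A continuous convex function $m$ on $Q$ is a *$(\delta,L)$-model* of $F$ at $y\in X$ if
$$0\le F(x)-m(x)\le \frac L2\|x-y\|^2+\delta\qquad\forall x\in Q.$$

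In the notation of [1], $m=F_\delta(y)+\psi_\delta(\cdot,y)$ and $y\in Q$. Fix $N\ge1$ and numbers $L_k>0$, $\delta_k\ge0$ for $k=1,\dots,N$. Put $\omega_k(s)=\frac{L_k}2s^2+\delta_k$.

**Definition 2.** An *oracle* for $F$ assigns to each pair $(k,y)$ a $(\delta_k,L_k)$-model of $F$ at $y$. A *method* knows $Q$, the norm and all $\delta_k,L_k$. It chooses $y_1,\dots,y_N$ adaptively, possibly at random, receives each model in full, and returns $\hat x\in Q$. The *minimax error* is
$$\mathcal E(Q)=\inf_{\text{method}}\ \sup_{F,\ \text{oracle}}\ \mathbb E\,[F(\hat x)-F_*].$$
We write $\mathcal E^{\rm in}(Q)$ if the requests must lie in $Q$. Clearly $\mathcal E\le\mathcal E^{\rm in}$.

All martingales below are defined on finite probability spaces, and the initial $\sigma$-field $\mathcal F_0$ may be nontrivial.

**Definition 3.** The *profile* of a martingale $(z_k,\mathcal F_k)_{k=0}^N$ with values in $Q$ is the vector with entries
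$$q_k=\min_c\mathbb E\|z_k-c\|^2,\qquad k=1,\dots,N,$$
where $c$ ranges over $\mathcal F_{k-1}$-measurable vectors in $X$. Restricting the values of $c$ to $Q$ gives the profile $q^{\rm in}$. The sets of all such profiles are denoted by $\mathcal M(Q)$ and $\mathcal M^{\rm in}(Q)$.

**Remark 1.** We use four elementary facts.

1. Both sets of profiles are convex: choose one of two martingales at random and include the choice in $\mathcal F_0$.
2. A martingale can be shifted in time: extend it by zero steps in both directions and restrict it to the required interval.
3. If $z_k-z_{k-1}$ is conditionally symmetric, the minimum is attained at $c=z_{k-1}$. By convexity, the same holds with any exponent $p\ge1$ in place of 2.
4. We have $q\le q^{\rm in}\le4q$, because $\mathbb E\|z_{k-1}-c\|^2\le\mathbb E\|z_k-c\|^2$ and $z_{k-1}\in Q$. For a Euclidean norm, $q^{\rm in}=q$.

Let $\mathcal A$ be the compact convex set of sequences $(\alpha_k,B_k)_{k=1}^N$ such that
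$$0\le\alpha_k\le B_k\le A_k:=\alpha_1+\dots+\alpha_k,\qquad A_N=1.$$
These are the coefficients of the intermediate method [3]. With $A_0=0$ and $0/0=0$, put
$$w_k=\frac{L_k\alpha_k^2}{2B_k},\qquad G(q)=\min_{\mathcal A}\sum_{k=1}^N(w_kq_k+B_k\delta_k),\qquad \mathcal G(Q)=\sup_{q\in\mathcal M(Q)}G(q).\tag{1}$$
Define $\mathcal G^{\rm in}(Q)$ in the same way from $\mathcal M^{\rm in}(Q)$. Each $w_k$ is continuous and convex on $\mathcal A$.

**Lemma 1.** On $\mathbb R_+^N$, the function $G$ is nonnegative, concave and nondecreasing, and $G(\lambda q)\ge\lambda G(q)$ for $\lambda\in[0,1]$. Moreover, $G(q)=f_N$, where $f_0\ge L_1q_1+\delta_1$ is arbitrary and
$$f_k=\min\Big\{f_{k-1},\ \min_{0\le\theta\le1}\big[(1-\theta)f_{k-1}+\omega_k(\theta\sqrt{q_k})\big]\Big\}.\tag{2}$$

*Proof.* The first assertions hold because $G$ is a minimum of affine functions with nonnegative coefficients.

Let $G_k$ be the minimum in (1) for horizon $k$. Then $G_1=\omega_1(\sqrt{q_1})$. This equals $f_1$, since the inner minimum in (2) is attained at $\theta=1$. For $k>1$, homogeneity shows that the first $k-1$ terms have minimum $(1-\alpha_k)G_{k-1}$. Writing $\alpha_k=\theta B_k$, we get
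$$G_k=\min_{\theta,B_k\in[0,1]}\Big\{(1-B_k)G_{k-1}+B_k\big[(1-\theta)G_{k-1}+\omega_k(\theta\sqrt{q_k})\big]\Big\}.$$
The expression is affine in $B_k$, which gives (2). ∎

We need the following case of Fan's minimax theorem [17]. Let $Y$ be a compact convex set in a finite-dimensional space and $Z$ a convex subset of a vector space. If $h:Y\times Z\to\mathbb R$ is continuous and convex in the first argument and affine in the second, then
$$\min_Y\sup_Zh=\sup_Z\min_Yh.\tag{3}$$

We describe both versions of the method together. For feasible requests, use the profiles $q^{\rm in}$ and put $Y=Q$. Otherwise, use the profiles $q$ and put $Y=\{c:\operatorname{dist}(c,Q)\le\operatorname{diam}Q\}$. In both cases $c$ in Definition 3 may be restricted to $Y$.

Given $(\alpha,B)\in\mathcal A$, let $W_k(x)$ be the supremum of $\sum_{j>k}w_jq_j$ over martingales $z_k,\dots,z_N$ in $Q$ with $z_k=x$. These functions are bounded, and $W_N=0$. The function $-W_k$ takes the place of the prox-function. Using the value of the remaining game as a potential is a standard idea in online learning [18].

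**Algorithm.**

**Given:** $x_0\in Q$, coefficients $(\alpha,B)\in\mathcal A$ and a tolerance $\varepsilon>0$.

**Step 0:** $S_0:=0$ and $\Psi_0:=\inf_Q(-W_0)$.

**Step $k$:** Choose $c_k\in Y$ such that
$$S_{k-1}(u)-W_k(u)-w_k\|u-c_k\|^2\ge\Psi_{k-1}\qquad\forall u\in Q.\tag{4}$$
Request a model $m_k$ at
$$y_k:=(1-\theta_k)x_{k-1}+\theta_kc_k,\qquad\theta_k:=\alpha_k/B_k.\tag{5}$$
Put $S_k:=S_{k-1}+\alpha_km_k$ and $\Psi_k:=\inf_Q(S_k-W_k)$. Choose $u_k\in Q$ with $S_k(u_k)-W_k(u_k)\le\Psi_k+\varepsilon$, and set
$$x_k:=\frac{A_{k-1}x_{k-1}+\alpha_ku_k}{A_k}\tag{6}$$
(or $x_k:=x_{k-1}$ if $A_k=0$).

**Lemma 2.** A point $c_k$ satisfying (4) exists.

*Proof.* Let $\mu$ be a finitely supported probability measure on $Q$ with mean $\bar\mu$. A martingale can move from $\bar\mu$ to a point with distribution $\mu$ and then continue almost optimally. Therefore
$$\int W_k\,d\mu+w_k\min_{c\in Y}\int\|u-c\|^2d\mu\le W_{k-1}(\bar\mu).$$
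Since $S_{k-1}$ is convex,
$$\max_{c\in Y}\int\big[S_{k-1}(u)-W_k(u)-w_k\|u-c\|^2\big]d\mu\ge S_{k-1}(\bar\mu)-W_{k-1}(\bar\mu)\ge\Psi_{k-1}.$$
The integral is continuous and concave in $c$ and affine in $\mu$. By (3), one point $c$ works for all $\mu$, in particular for all point masses. ∎

**Lemma 3.** For any $c_k\in X$ and $u_k\in Q$, formulas (5) and (6) imply
$$A_kF(x_k)-A_{k-1}F(x_{k-1})\le\alpha_km_k(u_k)+w_k\|u_k-c_k\|^2+B_k\delta_k.$$

*Proof.* This is the usual step of [1], [4]. Put $x'=(1-\theta_k)x_{k-1}+\theta_ku_k$, so that $x'-y_k=\theta_k(u_k-c_k)$. Definition 1 and the convexity of $m_k$ give
$$F(x')\le(1-\theta_k)F(x_{k-1})+\theta_km_k(u_k)+\frac{L_k}2\theta_k^2\|u_k-c_k\|^2+\delta_k.$$
Multiply by $B_k$, and use $A_kx_k=(A_k-B_k)x_{k-1}+B_kx'$ and the convexity of $F$. ∎

**Theorem 1.** We have $\mathcal E(Q)\le\mathcal G(Q)$ and $\mathcal E^{\rm in}(Q)\le\mathcal G^{\rm in}(Q)$. Deterministic methods suffice for both bounds.

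*Proof.* By (4) at $u=u_k$ and the choice of $u_k$,
$$\alpha_km_k(u_k)+w_k\|u_k-c_k\|^2\le\Psi_k-\Psi_{k-1}+\varepsilon.$$
Also $\Psi_N\le S_N(x_*)\le F_*$ and $-\Psi_0\le\sup_q\sum_kw_kq_k$. Summing the inequalities of Lemma 3, we obtain
$$F(x_N)-F_*\le\sup_q\sum_{k=1}^N(w_kq_k+B_k\delta_k)+N\varepsilon.$$
Minimize over $\mathcal A$, exchange the minimum and the supremum by (3), and let $\varepsilon\to0$. ∎

## 3. A lower bound for methods with a (δ, L)-model

As in [6], the hard function is a maximum of pieces revealed one at a time. As in [19], random choices hide the future pieces from a randomized method. To avoid losing a constant factor, we make all candidates for these pieces public, in the form of a tree, and hide only a path in it. A known penalty then excludes the points at which a future piece could be too large.

For nodes of a rooted tree, $v\preceq v'$ means that $v$ is $v'$ or an ancestor of $v'$.

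**Definition 4.** Let $\rho_1,\dots,\rho_{N+1}>0$ and $0<\eta<1$. A *tree in $Q$ with steps $\rho_k$ and defect $\eta$* is a finite rooted tree whose leaves all have depth $N+1$. Each leaf $v'$ carries a point $\xi_{v'}\in Q$, and each non-root node $v$ carries an affine function $t_v$ on $X$. With $K=\operatorname{conv}\{\xi_{v'}\}$, we require:

1. $t_v\ge0$ on $K$, and $t_v(\xi_{v'})\ge1$ whenever $v\preceq v'$.
2. For every $y\in X$ and every node of depth $k-1\le N$, at least a fraction $1-\eta$ of its children $v$ satisfy
$$\|x-y\|\ge\rho_k\,(t_v(x)-\eta)\qquad\forall x\in K.\tag{7}$$

A child satisfying (7) is called *good for $y$*.

**Lemma 4.** If $Q$ contains such a tree, then
$$\mathcal E(Q)\ge(1-\eta)^{2N+3}\,G(\rho_1^2,\dots,\rho_N^2).$$

*Proof.* Define $f_0,\dots,f_N$ by Lemma 1 with $q_k=\rho_k^2$. The numbers $a_k=(1-\eta)^{k+1}f_k$ are nonincreasing. Put $\bar\omega_k(s)=\omega_k(\min\{s,\rho_k\})$ for $s\ge0$. Let $\Lambda$ be a common Lipschitz constant of all the functions $\bar\omega_k$ and $a_0t_v$.

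For a path $v_1,\dots,v_{N+1}$ descending from the root $v_0$, define
$$h_k=a_{k-1}(1-t_{v_k})_+,\qquad \phi_k=h_k+3\Lambda(N+2-k)\operatorname{dist}(\cdot,K),$$
$$m_k=\max_{j\le k}\phi_j,\qquad F=m_{N+1}.$$
These functions are convex on $X$, and $m_k\le F$. The function $m_k$ depends only on $v_1,\dots,v_k$. Since $F\ge0$ and $F(\xi_{v_{N+1}})=0$, we have $F_*=0$.

We claim that if $k\le N$ and $v_k$ is good for $y$, then $m_k$ is a $(\delta_k,L_k)$-model at $y$. First let $x\in K$, and put
$$t=t_{v_k}(x),\qquad\theta=\min\Big\{1,\frac{(t-\eta)_+}{1-\eta}\Big\}.$$
Then $(1-t)_+\ge(1-\eta)(1-\theta)$, and (7) gives $\min\{\|x-y\|,\rho_k\}\ge(1-\eta)\theta\rho_k$. By (2),
$$h_k(x)+\bar\omega_k(\|x-y\|)\ge(1-\eta)^{k+1}(1-\theta)f_{k-1}+(1-\eta)^2\omega_k(\theta\rho_k)\ge a_k.$$
For $j>k$ we have $h_j(x)\le a_{j-1}\le a_k$, because $t_{v_j}\ge0$ on $K$.

Thus $h_j-h_k-\bar\omega_k(\|\cdot-y\|)$ is nonpositive on $K$. This function is $3\Lambda$-Lipschitz, so it is at most $3\Lambda\operatorname{dist}(\cdot,K)$ on all of $X$. Consequently $\phi_j\le\phi_k+\omega_k(\|\cdot-y\|)$ for every $j>k$, which proves the claim.

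Let the oracle answer $(k,y)$ by $m_k$ if $v_k$ is good for $y$, and by $F$ itself otherwise. Both answers are valid. Choose each $v_k$ uniformly among the children of $v_{k-1}$, and fix the random seed of the method.

Consider the ideal run in which the $k$-th answer is always $m_k$. In this run $y_k$ is determined by $v_{k-1}$. Let $y_{N+1}$ be a point of $K$ nearest to the output $\hat x$; it is determined by $v_N$. With probability at least $(1-\eta)^{N+1}$, each $v_k$ is good for $y_k$, $k=1,\dots,N+1$.

On this event the true run coincides with the ideal one. Moreover, (7) with $x=y=y_{N+1}$ gives $t_{v_{N+1}}(y_{N+1})\le\eta$. Hence
$$F(\hat x)\ge\phi_{N+1}(\hat x)\ge h_{N+1}(y_{N+1})\ge(1-\eta)^{N+2}f_N.$$
Average over the seed and choose the worst of the finitely many paths. ∎

We now build trees from martingales. For $1\le p\le2$, equip $X^M$ with the norm
$$\|x\|_{(p)}=\Big(\frac1M\sum_{i=1}^M\|x_i\|^p\Big)^{1/p}.$$

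**Lemma 5.** Let $z_0,\dots,z_{N+1}$ be a martingale in $X$ with $\|z_k\|\le r$. Suppose that
$$\rho_k:=\min_c(\mathbb E\|z_k-c\|^p)^{1/p}>0,\qquad k=1,\dots,N+1,$$
where $c$ is $\mathcal F_{k-1}$-measurable. Put $\rho=\min_k\rho_k$, and let $0<\gamma<1/2$.

For all sufficiently large $M$ there are a complete tree of depth $N+1$, points $\xi_{v'}\in X^M$ at its leaves, and linear functionals $\lambda_v$ at its non-root nodes with the following properties.

(a) $|\lambda_v(\xi_{v'})-\rho_k\mathbf 1[v\preceq v']|\le\gamma\rho$ for every $v$ of depth $k$ and every leaf $v'$.

(b) If $\max_i\|y_i\|\le2r$, then at least a fraction $1-\gamma$ of the children $v$ of any inner node satisfy $|\lambda_v(y)|\le\gamma\rho$.

(c) Every $\lambda_v$ has norm at most $1+\gamma$ with respect to $\|\cd\|_{(p)}$.

(d) Every block of $\xi_{v'}$ is a value of $z_{N+1}$, and $\|\xi_{v'}\|_{(p)}\le(1+\gamma)(\mathbb E\|z_{N+1}\|^p)^{1/p}$.

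These data define a tree with steps $\rho_k/(1+\gamma)$ and defect $2\gamma$. If $p=1$ and $X=\ell_1^{n'}$, it suffices that
$$M\ge CN\gamma^{-8}(r/\rho)^4\ln(2n'),\tag{8}$$
where $C$ is an absolute constant.

*Proof.* The number $\rho_k$ is the distance in $L_p(\mathcal F_k;X)$ from $z_k$ to the subspace of $\mathcal F_{k-1}$-measurable vectors. By the Hahn–Banach theorem, there is an $\mathcal F_k$-measurable $g_k\in X^*$ with
$$\mathbb E[g_k\mid\mathcal F_{k-1}]=0,\qquad\mathbb E\langle g_k,z_k\rangle=\rho_k,\qquad\|g_k\|_{L_{p'}(X^*)}=1,$$
where $p'$ is the conjugate exponent.

Take the complete $b$-ary tree of depth $N+1$, with $b$ chosen below. Label its root with a random atom of $\mathcal F_0$. Label each node of depth $k$ with an atom of $\mathcal F_k$, drawn independently from the conditional distribution given its parent's atom. Make $M$ independent labelings. Let $z_{v,i}$ and $g_{v,i}$ be the values of $z_k$ and $g_k$ at $v$ in the $i$-th labeling, and set
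$$\xi_{v'}=(z_{v',i})_{i=1}^M,\qquad\lambda_v(x)=\frac1M\sum_{i=1}^M\langle g_{v,i},x_i\rangle.$$

If $v\preceq v'$, then $\mathbb E\langle g_{v,i},z_{v',i}\rangle=\mathbb E\langle g_k,z_{N+1}\rangle=\rho_k$. Otherwise this expectation is zero, as one sees by conditioning on all labels outside the subtree of $v$. For fixed $b$, the law of large numbers therefore gives (a), (c) and (d) with probability tending to 1.

For an inner node and signs $\sigma_v=\pm1$ on its children, put
$$D_i=\Big\|\frac1b\sum_v\sigma_vg_{v,i}\Big\|_*.$$
Given the label of the node, the summands are independent, bounded and centered. Since $X$ is finite-dimensional, $\mathbb ED_i=O(b^{-1/2})$ uniformly in the node and the signs. Fix $b$ so that $\mathbb ED_i\le\gamma^2\rho/(4r)$.

With probability tending to 1, we have $\frac1M\sum_iD_i\le\gamma^2\rho/(2r)$ for all nodes and all signs. Then every $y$ as in (b) satisfies $\frac1b\sum_v|\lambda_v(y)|\le\gamma^2\rho$, and Markov's inequality gives (b).

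Put $t_v=\lambda_v/\rho_k+\gamma$. Condition 1 of Definition 4 follows from (a). Given $y\in X^M$, obtain $\bar y$ by replacing every block of norm greater than $2r$ by zero. All blocks of $x\in K$ have norm at most $r$, so $\|x-y\|_{(p)}\ge\|x-\bar y\|_{(p)}$. For each child satisfying (b) at $\bar y$, property (c) gives
$$(1+\gamma)\|x-y\|_{(p)}\ge\lambda_v(x)-\lambda_v(\bar y)\ge\rho_k(t_v(x)-2\gamma).$$
This is condition 2.

Finally, let $p=1$ and $X=\ell_1^{n'}$, and put $\kappa=\gamma^{-4}(r/\rho)^2$. Now $\|g_k\|_\infty\le1$ pointwise, so (c) always holds and $\mathbb ED_i\le\sqrt{2\ln(2n')/b}$. We may take $b=\lceil32\kappa\ln(2n')\rceil$. There are $e^{O(Nb)}$ remaining events. By Hoeffding's inequality, each fails with probability at most $2e^{-M/(8\kappa)}$. The union bound gives (8). ∎

Unless stated otherwise, $Q^M$ carries the norm $\|\cdot\|_{(2)}$.

**Theorem 2.** For every $Q$, every norm, every $N$ and all sequences $\delta_k,L_k$,
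$$\lim_{M\to\infty}\mathcal E(Q^M)=\sup_M\mathcal E(Q^M)=\mathcal G(Q).$$
For feasible requests,
$$\mathcal G(Q)\le\liminf_{M\to\infty}\mathcal E^{\rm in}(Q^M)\le\sup_M\mathcal E^{\rm in}(Q^M)\le\mathcal G^{\rm in}(Q)\le4\mathcal G(Q).$$
If the norm is Euclidean, then $\mathcal G^{\rm in}(Q)=\mathcal G(Q)$.

*Proof.* The blocks of a martingale in $Q^M$ are martingales in $Q$ for the same filtration. The minimization in Definition 3 splits over blocks, so the profile of the martingale is the average of their profiles. By convexity, $\mathcal M(Q^M)\subseteq\mathcal M(Q)$, and likewise for $\mathcal M^{\rm in}$. Theorem 1 now gives the upper bounds. The comparison of $\mathcal G^{\rm in}$ with $\mathcal G$ follows from Remark 1 and Lemma 1.

For the lower bound, take a martingale with profile $q$ and append a zero step. Mix it, with weight $\varepsilon$, with a symmetric random walk that makes $N+1$ small steps along a segment of $Q$. The new profile has $N+1$ positive entries, and its first $N$ entries dominate $(1-\varepsilon)q$. Lemma 5 with $p=2$ and Lemma 4 give, for all large $M$,
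$$\mathcal E(Q^M)\ge\frac{(1-2\gamma)^{2N+3}(1-\varepsilon)}{(1+\gamma)^2}\,G(q).$$
Since $\gamma$, $\varepsilon$ and $q$ are arbitrary, the theorem follows. ∎

## 4. Corollaries

Except in Section 4.4, we assume that $L_k\equiv L$ and $\delta_k\equiv\delta$.

### 4.1. *Fast and intermediate gradient methods*

Call $d$ a *prox-function* if it is 1-strongly convex on $Q$ and continuously differentiable near $Q$ in its affine hull. Let $V(x,y)=d(x)-d(y)-\langle\nabla d(y),x-y\rangle$. Define
$$R_*^2=\inf_{d,\ x_0\in Q}\ \max_{x\in Q}V(x,x_0),\qquad R_N^2=\frac12\sup_{q\in\mathcal M(Q)}\sum_{k=1}^Nq_k.$$
Thus $R_*^2$ is the best value of $R^2$ that can be used in [1] uniformly over $Q$. The next lemma is proved in the Appendix.

**Lemma 6.** Every martingale in $Q$ satisfies $\sum_kq_k^{\rm in}\le2R_*^2$, and $R_N\uparrow R_*$ as $N\to\infty$. Moreover, $R_*^2\le\sup_Qd-\inf_Qd$ for every bounded 1-strongly convex function $d$ on $Q$.

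Put $\beta=\max_kL_k\alpha_k^2/B_k$ and
$$P(R^2)=\min_{\mathcal A}\Big\{\beta R^2+\sum_kB_k\delta_k\Big\}=\max\Big\{G(q):q\ge0,\ \sum_kq_k\le2R^2\Big\}.\tag{9}$$
The second equality follows from (3).

The number $P(R^2)$ is the guarantee of the known methods with their best coefficients. Indeed, in (5) and (6) take $u_0=x_0$ and
$$c_k=u_{k-1},\qquad u_k=\arg\min_{x\in Q}\{\alpha_km_k(x)+\beta V(x,u_{k-1})\}.\tag{10}$$
The three-point inequality [1, Lemma 1] and $w_k\le\beta/2$ give
$$\alpha_km_k(u_k)+w_k\|u_k-u_{k-1}\|^2\le\alpha_kF_*+\beta V(x_*,u_{k-1})-\beta V(x_*,u_k).$$
By Lemma 3, the error is at most $P(R^2)$ whenever $V(x_*,x_0)\le R^2$. For $B_k=A_k=L\alpha_k^2/\beta$, this is the fast method of [1] with known $L$. In general it is a model version of the intermediate method [3], [4]. On $Q^M$, the prox-function $\frac1M\sum_id(x_i)$ gives the same guarantee.

Let $\tau_0=0$, and let $\tau_k>0$ solve $\tau_k^2=\tau_{k-1}^2+\tau_k$. Then $\tau_N\ge(N+1)/2$ and $\tau_N\sim N/2$. The inequalities $L\alpha_k^2\le\beta A_k$ imply $A_k\le\beta\tau_k^2/L$ by induction, with equality for the fast method. Hence
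$$P(R^2)=\frac{LR^2}{\tau_N^2}\sim\frac{4LR^2}{N^2}\qquad(\delta=0).\tag{11}$$

**Theorem 3.** Fix $Q$ and the norm. As $N\to\infty$, uniformly in $L>0$ and $\delta\ge0$,
$$(1-o(1))P(R_*^2)\le\mathcal G(Q)\le\mathcal G^{\rm in}(Q)\le P(R_*^2).$$
In particular, for $\delta=0$,
$$\lim_{N\to\infty}N^2\sup_M\mathcal E^{\rm in}(Q^M)=4LR_*^2.$$

*Proof.* The upper bound follows from Lemma 6 and (9). For the lower bound, we start copies of one nearly extremal martingale at different times, so as to reproduce the maximizing profile in (9).

Write $P=P(R_*^2)=G(q)$, where $\sum_{k=1}^Nq_k=2R_*^2$. The inequality $\sum B_k\ge1$ and the choice $\alpha_k=B_k=1/N$ show that
$$\delta\le P\le\delta+LR_*^2/N.$$
Fix $\varepsilon\in(0,1)$. By Lemma 6, there is a martingale with profile $(r_1,\dots,r_T)$ and $\sum r_j\ge2(1-\varepsilon)R_*^2$. Its length $T$ does not depend on $N$, $L$ or $\delta$. Let $N\ge T^2/\varepsilon$, and extend $q$ by
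$$q_k=\bar q:=2\varepsilon R_*^2/T,\qquad N<k\le N+T.$$

Suppose that a step of (2) with $q_k=\bar q$ starts from $\delta+e$, where $0\le e\le LR_*^2/N$. Its result is at most $\delta+e$ and at least
$$\delta+e-\frac{e^2}{2L\bar q}\ge\delta+e\Big(1-\frac T{4\varepsilon N}\Big).$$
Each step of (2) is monotone in $f_{k-1}$ and does not increase it. Deleting initial steps can therefore only increase the final value. Thus, for $0\le j<T$,
$$G(q_{j+1},\dots,q_{j+N})\ge\Big(1-\frac{T^2}{4\varepsilon N}\Big)P.\tag{12}$$

Put $\Sigma=\sum_{k=1}^{N+T}q_k=2(1+\varepsilon)R_*^2$. With probability $q_s/\Sigma$, shift the chosen martingale so that its last step occurs at time $s$. On the times $0,\dots,N$, this mixture has profile
$$\tilde q_k=\sum_{j=0}^{T-1}\frac{r_{T-j}}\Sigma\,q_{k+j}.$$
The coefficients $r_{T-j}/\Sigma$ sum to a number between $(1-\varepsilon)/(1+\varepsilon)$ and 1. Lemma 1 and (12) give
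$$\mathcal G(Q)\ge G(\tilde q)\ge\frac{1-\varepsilon}{1+\varepsilon}\Big(1-\frac{T^2}{4\varepsilon N}\Big)P.$$
Let $N\to\infty$ and then $\varepsilon\to0$. The last assertion follows from Theorem 2 and (11). ∎

### 4.2. *The order of the error for every N*

For a given $N$, the number $R_N$ can be much smaller than $R_*$. On the cube $[-1,1]^n$ with the $\ell_\infty$ norm, $R_N^2=N/2$ for $N\le n$, while $R_*^2\ge n/2$. Replacing $R_*$ by $R_N$ is, up to an absolute constant, the whole possible improvement on powers.

**Corollary 1.** With absolute constants, for all $Q$, all norms and all $N,L,\delta$,
$$\sup_M\mathcal E^{\rm in}(Q^M)\asymp\sup_M\mathcal E(Q^M)\asymp\frac{LR_N^2}{N^2}+R_N\sqrt{\frac{L\delta}N}+\delta.$$

*Proof.* We have $\mathcal G^{\rm in}(Q)\le P(4R_N^2)$. For $s\in[1,N]$, take $\alpha_k=\min\{k,s\}$ and $B_k=\max\{\alpha_k,\alpha_k^2/2\}$. Then $B_k\le A_k$, $B_k\le s\alpha_k$ and $A_N\ge Ns/2$. Dividing all coefficients by $A_N$, we get
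$$P(R^2)\le\frac{4LR^2}{Ns}+s\delta.$$
Minimization over $s$ gives the upper bound.

For the lower bound, shift a martingale with profile $q$ by a uniform random integer in $[1-N,N]$. On the times $0,\dots,N+1$, all entries of the resulting profile equal $\sum q_k/(2N)$. Thus there are martingales with
$$q_1=\dots=q_{N+1}=\rho^2,\qquad\rho^2\text{ arbitrarily close to }R_N^2/N.\tag{13}$$
For such a profile, (1) gives
$$G\ge\max\Big\{\delta,\ \frac{L\rho^2}{2N},\ \rho\sqrt{2L\delta}\Big\}.$$
Here we used, in turn, $\sum B_k\ge1$, $\sum\alpha_k^2/B_k\ge1/N$, and the arithmetic–geometric mean inequality in each term. ∎

### 4.3. *Smooth functions*

The models of Lemma 4 are nonlinear. Linear models already give the same order of error.

**Theorem 4.** Fix $Q$, the norm and $N$, and let $M$ be sufficiently large. Consider convex functions on $X^M$ with $L$-Lipschitz gradient. Allow randomized methods that evaluate the function and its gradient at $N$ points of $Q^M$. The minimax error on $Q^M$ then lies between
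$$\frac{LR_N^2}{33N^2}\qquad\text{and}\qquad\frac{16LR_N^2}{(N+1)^2}.$$

*Proof.* A linearization is a $(0,L)$-model, so the upper bound follows from $\mathcal G^{\rm in}(Q)\le P(4R_N^2)$ and (11).

For the lower bound we smooth a shifted maximum, following [7]. We do this one piece at a time, which avoids a logarithmic loss. Apply Lemma 5 to the martingale (13), with $p=2$, $r=\max_Q\|x\|$ and $\gamma<1/(8N)$. Put $\mu=\rho/(4N)$ and
$$\sigma(s)=\begin{cases}\mu e^{s/\mu-1},&s\le\mu,\\ s,&s\ge\mu.\end{cases}$$
For a path $v_1,\dots,v_{N+1}$, define
$$l_k=-\lambda_{v_k}-2\mu k,\qquad H_{N+1}=l_{N+1},\qquad H_k=H_{k+1}+\sigma(l_k-H_{k+1}).$$

The map $(a,b)\mapsto b+\sigma(a-b)$ is convex and nondecreasing in both variables. Hence $H_k$ is convex. Its gradient is a convex combination of the functionals $-\lambda_{v_j}$, so it has norm at most $1+\gamma$. The function $\ln\sigma'$ is $1/\mu$-Lipschitz. Along any line with unit direction, we therefore have almost everywhere
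$$H_k''\le(1-\sigma')H_{k+1}''+\frac{\sigma'}\mu(l_k'-H_{k+1}')^2,$$
where $\sigma'$ is evaluated at $l_k-H_{k+1}$. By induction, $H_1''\le4(1+\gamma)^2/\mu$. Thus the convex function
$$F=\frac{L\mu}{4(1+\gamma)^2}H_1$$
has an $L$-Lipschitz gradient.

Suppose that $|\lambda_{v_j}(y)|\le\gamma\rho$ for all $j\ge k$. Then $l_j(y)-l_{j+1}(y)>\mu$ for $k\le j\le N$, and backward induction gives $H_k=l_k$ near $y$. So near $y$ the function $F$ coincides with the function obtained by starting the recursion from $H_k=l_k$. The latter depends only on $v_1,\dots,v_k$.

Use this truncated function to answer the $k$-th request in an ideal run, as in Lemma 4, and put $y_{N+1}=\hat x$. By (b), for a random path the inequalities $|\lambda_{v_j}(y_k)|\le\gamma\rho$ hold for all $k\le j\le N+1$ with probability at least $1-(N+1)^2\gamma$. On this event the true and ideal runs coincide, and
$$H_1(\hat x)\ge l_{N+1}(\hat x)\ge-\gamma\rho-2\mu(N+1).$$

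At the point $\xi_{v_{N+1}}$, property (a) gives $l_k\le-(1-\gamma)\rho-2\mu k$. These upper bounds decrease in steps of $2\mu$, so the recursion applied to them returns the first one. By monotonicity, $H_1(\xi_{v_{N+1}})\le-(1-\gamma)\rho-2\mu$. Hence, on the same event,
$$F(\hat x)-F_*\ge\frac{1-4\gamma}{(1+\gamma)^2}\cdot\frac{L\rho^2}{32N}.$$
It remains to take $\gamma$ small and use (13). ∎

### 4.4. *The Euclidean ball and the cube*

Several standard sets contain large powers of sets of the same kind. For them we obtain results on the set itself. We use the fact that a tree remains a tree when the set or the norm is enlarged, or when zero coordinates are appended in an $\ell_p$ space.

**Corollary 2.** Fix $N$ and arbitrary sequences $\delta_k,L_k$. As $n\to\infty$, both $\mathcal E$ and $\mathcal E^{\rm in}$ tend to $P(1/2)$ on the unit ball of $\ell_2^n$, and to $G(1,\dots,1)$ on the unit ball of $\ell_\infty^n$.

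*Proof.* On the Euclidean ball, method (10) with $d=\frac12\|\cdot\|_2^2$ and $x_0=0$ gives the upper bound. On the cube, take $c_k=0$ and $u_k\in\arg\min_Qm_k$ in Lemma 3.

For the lower bounds, apply Lemmas 5 and 4, with $p=2$, to the martingale in $\mathbb R^{N+1}$ that starts at zero and has independent symmetric increments $\pm\rho_ke_k$. In the Euclidean case, take any positive $\rho_k$ with $\sum\rho_k^2\le1$. The leaves then lie in a Euclidean unit ball, and (9) and the continuity of $G$ finish the proof. For the cube, take $\rho_k=1$. The leaves lie in a cube, and $\|\cdot\|_{(2)}$ is dominated by its $\ell_\infty$ norm. ∎

The optimal method on the cube is thus a conditional gradient method that requests its model at $(1-\theta_k)x_{k-1}$ in place of $x_{k-1}$.

### 4.5. *The simplex*

For $\delta=0$ and equal steps $\rho$, recursion (2) gives $f_k=2L\rho^2s_k$, where $s_0=1/2$ and $s_k=s_{k-1}(1-s_{k-1})$. Since $1/s_k-1/s_{k-1}\to1$,
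$$G(\rho^2,\dots,\rho^2)=(2+o(1))\frac{L\rho^2}N,\tag{14}$$
where the $o(1)$ term depends only on $N$.

**Theorem 5.** Let $\Delta_n$ be the probability simplex with the $\ell_1$ norm, and let $\delta=0$. Suppose that $N\to\infty$, $\ln N=o(\ln n)$ and $\ln n=o(N)$. Then both $\mathcal E(\Delta_n)$ and $\mathcal E^{\rm in}(\Delta_n)$ equal
$$(4+o(1))\frac{L\ln n}{N^2}.$$

*Proof.* Negative entropy is 1-strongly convex on $\Delta_n$ and has range $\ln n$ [5]. Theorem 1, Lemma 6 and (11) give the upper bound.

For the lower bound, we need a martingale of probability vectors with nearly maximal variation. The order of that variation was determined in [20]; here we also need its constant. Put $M=N^{20}$ and $n'=\lfloor n/M\rfloor$, so that $\ln n'\sim\ln n$. Fix $\varepsilon\in(0,1)$ and set
$$a^2=\frac{2(1-\varepsilon)\ln n'}{N+1}=o(1).$$

Start from the uniform vector in $\Delta_{n'}$. At a state $z$, choose $\chi\in[-1,1]^{n'}$ such that $\sum_iz^{(i)}\chi_i=0$ and at most one entry differs from $\pm1$. Such a vector exists by continuity: move from $(-1,\dots,-1)$ to $(1,\dots,1)$ one coordinate at a time. The next state has coordinates $z^{(i)}(1\pm a\chi_i)$, with one common random sign.

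This is a conditionally symmetric martingale in $\Delta_{n'}$. For $p=1$, its steps in Lemma 5 satisfy
$$\rho_k\ge a\big(1-\mathbb E\max_iz_{k-1}^{(i)}\big).$$
For every $k\le N+1$,
$$\mathbb E\sum_i\big(z_k^{(i)}\big)^{1+\varepsilon}\le(n')^{-\varepsilon}\Big(\frac{(1+a)^{1+\varepsilon}+(1-a)^{1+\varepsilon}}2\Big)^{N+1}=(n')^{-\varepsilon^3+o(1)}.$$
The last equality holds because the expression in parentheses is $1+\frac12\varepsilon(1+\varepsilon)a^2(1+o(1))$. Hence $\mathbb E\max_iz_k^{(i)}\to0$, and $\rho_k\ge(1-o(1))a$ uniformly in $k$.

Apply Lemma 5 with $r=1$ and $\gamma=N^{-2}$. For large $N$ we have $\rho^2\ge1/N$, so the right side of (8) is at most $CN^{19}\ln(2n')\le M$. The map $x\mapsto x/M$, followed by appending zeros, embeds $\Delta_{n'}^M$ with the norm $\|\cdot\|_{(1)}$ isometrically into $\Delta_n$. Lemma 4 and (14) give
$$\mathcal E(\Delta_n)\ge(2-o(1))\frac{La^2}N=(1-\varepsilon)(4-o(1))\frac{L\ln n}{N^2}.$$
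Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### 4.6. *The $\ell_p$ balls*

**Corollary 3.** Fix $1<p\le2$, let $\delta=0$, and let $B_p^n$ be the unit ball of $\ell_p^n$. Then
$$\lim_{N\to\infty}N^2\sup_n\mathcal E^{\rm in}(B_p^n)=\frac{2L}{p-1}.$$

*Proof.* The function $\|x\|_p^2/(2(p-1))$ is 1-strongly convex in $\ell_p$ [21]. This gives the upper bound by (11).

For the lower bound, fix $\varepsilon\in(0,1/2)$ and put $a^2=(1-3\varepsilon^2)/((p-1)(N+1))$. Consider the real martingale
$$z_0=\varepsilon,\qquad z_k=z_{k-1}\big(1\pm a/\|z_{k-1}\|_{L_p}\big),$$
with independent symmetric signs. All its steps $\rho_k$ equal $a$. Since $\|z_k\|_{L_p}\ge\varepsilon$ and $a\to0$, Taylor's formula gives, uniformly in $k$,
$$\|z_k\|_{L_p}^2=\|z_{k-1}\|_{L_p}^2+(p-1+o(1))a^2.$$
Thus $\|z_{N+1}\|_{L_p}^2\le1-\varepsilon^2$ for large $N$. By Lemma 5(d) with $\gamma=N^{-2}$, the leaves lie in the unit ball of $(\mathbb R^M,\|\cdot\|_{(p)})$, a space isometric to $\ell_p^M$. Apply Lemma 4 and (14), and let $\varepsilon\to0$. ∎

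## 5. Conclusion

On large powers of any compact convex set, the minimax error with a $(\delta,L)$-model is governed by the martingales in that set. At a fixed horizon, the range $R_*^2$ of the best prox-function can be replaced by the martingale variation $R_N^2$, and only an absolute constant can be gained beyond that. For constant $\delta,L$ and long horizons, even this constant disappears: the fast and intermediate methods with a nearly best prox-function are asymptotically optimal.

Three questions remain open. For feasible requests in a general non-Euclidean norm and finite $N$, we determine the error only within a factor of 4. For gradient oracles we determine only its order; the constant can differ from that for models, as the Euclidean results [11], [12] show. Finally, we do not know an efficient implementation of the method of Section 2.

## References

1. Gasnikov A. V., Tyurin A. I. Fast gradient descent for convex minimization problems with an oracle producing a (δ, L)-model of function at the requested point. *Comput. Math. Math. Phys.* 59 (2019).
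2. Devolder O., Glineur F., Nesterov Yu. First-order methods of smooth convex optimization with inexact oracle. *Math. Program.* 146 (2014).
3. Devolder O., Glineur F., Nesterov Yu. Intermediate gradient methods for smooth convex problems with inexact oracle. CORE Discussion Paper 2013/17.
4. Kamzolov D., Dvurechensky P., Gasnikov A. Universal intermediate gradient method for convex problems with inexact oracle. arXiv:1712.06036.
5. Nesterov Yu. Smooth minimization of non-smooth functions. *Math. Program.* 103 (2005).
6. Nemirovsky A. S., Yudin D. B. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
7. Guzmán C., Nemirovski A. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity* 31 (2015).
8. d'Aspremont A., Guzmán C., Jaggi M. Optimal affine-invariant smooth minimization algorithms. *SIAM J. Optim.* 28 (2018).
9. Martínez-Rubio D., Bullins B., Guzmán C., Molina M. Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization. arXiv:2609.21880.
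10. Loginov T., Gasnikov A., Dorn Yu., et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910.
11. Kim D., Fessler J. A. Optimized first-order methods for smooth convex minimization. *Math. Program.* 159 (2016).
12. Drori Y. The exact information-based complexity of smooth convex minimization. *J. Complexity* 39 (2017).
13. Jang U., Das Gupta S., Ryu E. K. Computer-assisted design of accelerated composite optimization methods: OptISTA. arXiv:2305.15704.
14. Zoll A., Grimmer B. Inexactly smooth performance estimation and new optimized gradient methods. arXiv:2606.01505.
15. Pisier G. Martingales with values in uniformly convex spaces. *Israel J. Math.* 20 (1975).
16. Srebro N., Sridharan K., Tewari A. On the universality of online mirror descent. *NIPS*, 2011.
17. Fan K. Minimax theorems. *Proc. Nat. Acad. Sci. USA* 39 (1953).
18. Rakhlin A., Shamir O., Sridharan K. Relax and randomize: from value to algorithms. *NIPS*, 2012.
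19. Diakonikolas J., Guzmán C. Lower bounds for parallel and randomized convex optimization. *J. Mach. Learn. Res.* 21 (2020).
20. Neyman A. The maximal variation of martingales of probabilities and repeated games with incomplete information. *J. Theoret. Probab.* 26 (2013).
21. Ball K., Carlen E. A., Lieb E. H. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.* 115 (1994).

## *Appendix*

We prove Lemma 6. The argument is Pisier's construction [15], see also [16], adapted to a convex set with the constants retained.

For any prox-function, any $x_0\in Q$ and any martingale in $Q$,
$$\frac12\sum_kq_k^{\rm in}\le\sum_k\mathbb EV(z_k,z_{k-1})=\mathbb EV(z_N,x_0)-\mathbb EV(z_0,x_0)\le\max_{x\in Q}V(x,x_0).$$
This proves the first assertion and gives $R_N\le R_*$. The sequence $R_N$ is nondecreasing. Denote its limit by $R_\infty$; it is finite because a multiple of a squared Euclidean norm is a prox-function.

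Next let $d$ be bounded and 1-strongly convex on $Q$. Translate so that zero lies in the relative interior of $Q$. For $0<\lambda<1$, the function $\lambda^{-2}d(\lambda x)$ is 1-strongly convex on $Q/\lambda$, which is a relative neighborhood of $Q$. Convolution with a smooth probability density of small support gives a prox-function. Its range on $Q$ is at most $\lambda^{-2}(\sup_Qd-\inf_Qd)$. If $x_0$ is its minimizer on $Q$, then $V(\cdot,x_0)$ does not exceed this range. Letting $\lambda\to1$ proves the last assertion.

It remains to show that $R_*\le R_\infty$. Consider martingales in $Q$ of any finite length whose steps go from the current state $z$ to $z\pm h$ with equal probabilities, where $h$ may depend on the past. Let $W(x)$ be the supremum of $\sum_k\mathbb E\|z_k-z_{k-1}\|^2$ over such martingales starting at $x$. By Remark 1, $0\le W\le2R_\infty^2$. Prefixing one step gives
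$$W(x)\ge\frac{W(x+h)+W(x-h)}2+\|h\|^2\qquad\text{whenever }x\pm h\in Q.$$

Put $d=-W/2$. On every segment of $Q$, the function $s\mapsto d(x+sh)-\frac{s^2}2\|h\|^2$ is bounded and midpoint convex, hence convex. Thus $d$ is 1-strongly convex, and its range is at most $R_\infty^2$. The last assertion of the lemma now gives $R_*^2\le R_\infty^2$. ∎
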